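# U-Clip Converges: A Short Proof by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-Clip (Elesedy and Hutter, 2023) is a form of gradient clipping in which whatever is clipped off is stored in a carry and added to the next gradient. Its main theorem is an $O(T^{-1/2})$ bound on the expected average regret for convex losses, originally derived from a tail bound on the carry. We prove the theorem by expanding two squares and adding them. The carry enters the two expansions with opposite signs and cancels, so its size never has to be estimated. The proof allows time-varying clip regions and gives a smaller bound, with optimal dependence on the dimension and on the clipping margin. It applies unchanged to norm clipping and to unbounded gradients with bounded second moment.

## 1 Introduction

Gradient clipping limits the step that stochastic gradient descent (SGD) can take. Coordinate clipping at scale $\gamma$ sends a vector to the nearest point of the box $[-\gamma,\gamma]^d$, and norm clipping sends it to the nearest point of the Euclidean ball of radius $\gamma$. Either operation can bias a stochastic subgradient $g_t$. To remove the bias on average, Elesedy and Hutter (2023) proposed U-Clip, which in combination with SGD reads

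$$
u_t=\operatorname{clip}(g_t+\Delta_t,\gamma_t),\qquad
\Delta_{t+1}=g_t+\Delta_t-u_t,\qquad
x_{t+1}=x_t-\eta u_t. \tag{1}
$$

Here $\eta>0$ is the learning rate and $\Delta_t$ is the *carry*, with $\Delta_1=0$. Their main theorem gives the SGD rate for (1) with coordinate clipping, provided that $\gamma_t$ exceeds the size of the mean gradient $\bar g_t$ by a margin $\alpha>0$.

**Main Idea.** Running the textbook analysis of SGD on the point $x_t-\eta\Delta_t$ produces one unwanted term, a positive multiple of $\bar g_t^\top\Delta_t$. Thanks to the margin, the clip region contains the stretched mean gradient $(1+\epsilon)\bar g_t$ for some $\epsilon>0$. Clipping selects the *nearest* point of the region, so

$$
\|\Delta_{t+1}\|\le\|g_t+\Delta_t-(1+\epsilon)\bar g_t\|.
$$

Squaring and taking expectations produces the same term $\bar g_t^\top\Delta_t$ with a negative coefficient. A weighted sum of the two relations therefore telescopes.

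**Summary.** The original proof splits the path of the carry at the last time it was small. It then applies Hoeffding's inequality, sums over that time and over the coordinates, and integrates the tail. The outcome is fed into a separate regret lemma, proved by summation by parts. We need none of these steps: the whole proof is Lemma 2.3 and the substitution that yields Theorem 2.1. For completeness we also recover the original paper's results on adaptive clipping and on-average unbiasedness. The main proof does not use them.

### 1.1 Motivation: A Large Carry Can Be Harmless

Bounding $\|\Delta_t\|$ is more than convergence requires.

**Example 1.1.** On $\mathbb R^2$ let $f(x)=|x^{(1)}|$ and $g_t=(\operatorname{sign}(x_t^{(1)}),s_t)$, where the $s_t$ are independent uniform signs. Clip the first coordinate at $2$ and the second at $0$. The second coordinate of the carry is a simple random walk, so for $\eta=1/\sqrt T$ a regret bound containing $\eta\,\mathbb E\|\Delta_T\|$ does not tend to zero. Yet the first coordinate runs ordinary subgradient descent, and the average regret is $O(T^{-1/2})$. The carry is large, but $\bar g_t^\top\Delta_t=0$.

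### 1.2 Related Work

We know of no proof of the U-Clip theorem other than that of Elesedy and Hutter (2023). Recursion (1) is an instance of error feedback, used for gradient compression by Seide et al. (2014) and analysed by Stich et al. (2018). The virtual iterate $x_t-\eta\Delta_t$ is standard in that literature and descends from the perturbed iterate analysis of Mania et al. (2017). The closest result is Theorem III of Karimireddy et al. (2019), which treats non-smooth convex objectives using a separate bound on the stored error. Potentials that include the squared error appear in Qian et al. (2021) and Berg Thomsen et al. (2025).

These analyses of error feedback assume a compressor satisfying $\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$, at least in expectation, for a fixed $\delta>0$. Clipping has no such $\delta$, as Khirirat et al. (2023) and Zhang et al. (2024) point out. Those two papers study other combinations of clipping and error feedback on smooth objectives. The second also singles out the inner product of the gradient with the stored error, which it bounds recursively.

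In one dimension the carry is a two-sided version of the queue of Lindley (1952). Squaring a queue recursion goes back to Kingman (1962), and adding the result to an objective is the drift-plus-penalty method (Neely, 2010). The exponential moment argument behind Proposition 2.4 is classical (Hajek, 1982). What we add to these ideas is the comparison with $(1+\epsilon)\bar g_t$, which takes the place of contractivity and makes the cancellation exact.

## 2 Theory

**General Assumptions and Notation.** Fix convex functions $f_1,\dots,f_T$ on a convex set $\mathcal X\subset\mathbb R^d$, a starting point $x_1$, and a minimiser $x_*$ of $\sum_t f_t$. Recursion (1) has no projection, so as in the original paper the iterates are taken to lie in $\mathcal X$. The average regret is

$$
R_T=\frac1T\sum_{t=1}^T\big(f_t(x_t)-f_t(x_*)\big).
$$

We write $\|\cdot\|$ for the Euclidean norm. Absolute values of vectors, and inequalities involving them, are component-wise. The clip region $\gamma_t$ may depend on the past and, for coordinate clipping, may differ between coordinates.

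Let $\mathbb E_t$ denote expectation given the history before $g_t$ is drawn, which determines $x_t$, $\Delta_t$ and $\gamma_t$. We assume that $g_t$ is an unbiased stochastic subgradient:

$$
\bar g_t:=\mathbb E_t[g_t]\in\partial f_t(x_t).
$$

The noise $\xi_t:=g_t-\bar g_t$ then satisfies $\mathbb E_t[\xi_t]=0$, and no independence is required.

Elesedy and Hutter define $\bar g_t$ by conditioning on $x_t$ alone and add a conditional independence assumption. They phrase it for pairs of noises. We read it as their proofs use it: given $x_1,\dots,x_T$, the $\xi_t$ are independent and centred. This gives $\mathbb E[\xi_t\mid x_1,\dots,x_T,\xi_1,\dots,\xi_{t-1}]=0$, so our assumption follows by the tower property.

### 2.1 Convergence Results

We state the regret bounds first and deduce them from the results of Sections 2.2 and 2.3.

**Theorem 2.1 (U-Clip convergence).** *Run (1) with coordinate clipping and $\eta=1/\sqrt T$. Suppose that $|g_t|\le G$ and $\gamma_t\ge|\bar g_t|+\alpha$ for all $t$, where $0<\alpha\le G$ are constants. Then*

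$$
\mathbb E[R_T]\le\frac{\|x_1-x_*\|^2}{2\sqrt T}+\frac{dG^3}{\alpha\sqrt T}. \tag{2}
$$

*Proof.* Put $\epsilon=\alpha/G$. Since $|\bar g_t|\le G$, we have $(1+\epsilon)|\bar g_t|\le|\bar g_t|+\alpha\le\gamma_t$. Apply Lemma 2.3 with $B^2=dG^2$. ∎

This contains the main theorem of Elesedy and Hutter, both for a constant clip region (their Theorem 2.1) and in general (their Theorem 6.1). Under the further assumption $\gamma_t\le G$, their general bound is

$$
\mathbb E[R_T]\le
\frac{8G^4d^{3/2}\bar\gamma}{\alpha^3\sqrt T}
+\frac{4(G+\gamma_+)\sqrt d\,\bar\gamma+d\tilde\gamma+\|x_1-x_*\|^2}{2\sqrt T}
+\Big(\frac{4dG^4}{\alpha^3}+G+\gamma_+\Big)\frac{\|x_1-x_*\|}{T}, \tag{3}
$$

where $\bar\gamma$ and $\tilde\gamma$ are the time averages of $\gamma_t$ and $\gamma_t^2$, and $\gamma_+=\sup_t\gamma_t$. The first term of (2) appears in (3). The first term of (3) equals the second term of (2) multiplied by $8\sqrt d\,G\bar\gamma/\alpha^2$, which is at least $8$ because $\alpha\le\bar\gamma\le G$. All other terms of (3) are non-negative, so (2) implies (3). Section 5.2 shows that the order $d/\alpha$ in (2) cannot be improved.

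The second result concerns clip regions that follow the noise level.

**Theorem 2.2 (Adaptive U-Clip).** *Run (1) with coordinate clipping and $\eta=1/\sqrt T$. Suppose that $|g_t|\le G$, and that every coordinate satisfies the hypotheses of Proposition 2.4, so in particular $\gamma_t\ge|\bar g_t|+\beta\sigma_t^2$ with $\sigma_t\ge\sigma_{\min}$. Then*

$$
\mathbb E[R_T]\le\frac{\|x_1-x_*\|^2+dG^2}{2\sqrt T}+\frac{4dG}{\beta^3\sigma_{\min}^2\sqrt T}.
$$

*Proof.* Proposition 2.4 gives $\mathbb E[\bar g_t^\top\Delta_t]\le 4dG/(\beta^3\sigma_{\min}^2)$. Take expectations in identity (4) below, which holds for any clip regions. Insert this bound, together with $\|g_t\|^2\le dG^2$ and $f_t(x_t)-f_t(x_*)\le\bar g_t^\top(x_t-x_*)$. Sum over $t$ and divide by $2\eta T$. ∎

Theorem 2.2 of the original paper follows, since its bound has $16d^{3/2}$ in place of $4d$ and further non-negative terms.

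### 2.2 Cancelling the Carry

The only property of clipping used in the next lemma is that it returns a nearest point.

**Lemma 2.3 (Cancellation).** *Let $0<\epsilon\le1$ and $\mathbb E\|g_t\|^2\le B^2$ for all $t$. Suppose that each $u_t$ in (1) is a nearest point to $g_t+\Delta_t$ in a set containing $(1+\epsilon)\bar g_t$. Then for every $\eta>0$,*

$$
\mathbb E[R_T]\le\frac{\|x_1-x_*\|^2}{2\eta T}+\frac{\eta B^2}{\epsilon}.
$$

*Proof.* Let $z_t=x_t-\eta\Delta_t-x_*$. By (1) we have $z_{t+1}=z_t-\eta g_t$, so

$$
\mathbb E_t\|z_{t+1}\|^2=\|z_t\|^2-2\eta\,\bar g_t^\top(x_t-x_*)+2\eta^2\,\bar g_t^\top\Delta_t+\eta^2\,\mathbb E_t\|g_t\|^2. \tag{4}
$$

Since $u_t$ is a nearest point,

$$
\|\Delta_{t+1}\|\le\|g_t+\Delta_t-(1+\epsilon)\bar g_t\|=\|\Delta_t-\epsilon\bar g_t+\xi_t\|.
$$

By induction, $z_t$ and $\Delta_t$ are square integrable. Square the last display, and use $\mathbb E_t[\xi_t]=0$ and $\epsilon^2\|\bar g_t\|^2+\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|g_t\|^2$, to get

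$$
\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\epsilon\,\bar g_t^\top\Delta_t+\mathbb E_t\|g_t\|^2. \tag{5}
$$

Add $\eta^2/\epsilon$ times (5) to (4). The terms in $\bar g_t^\top\Delta_t$ cancel. With $\Phi_t=\mathbb E\big[\|z_t\|^2+\eta^2\|\Delta_t\|^2/\epsilon\big]$, convexity and $1+1/\epsilon\le2/\epsilon$ give

$$
2\eta\,\mathbb E[f_t(x_t)-f_t(x_*)]\le2\eta\,\mathbb E[\bar g_t^\top(x_t-x_*)]\le\Phi_t-\Phi_{t+1}+\frac{2\eta^2B^2}{\epsilon}.
$$

Sum over $t$, use $\Phi_1=\|x_1-x_*\|^2$ and $\Phi_{T+1}\ge0$, and divide by $2\eta T$. ∎

This completes the proof of Theorem 2.1. The lemma also covers three cases that the original theorem does not.

1. It applies to norm clipping whenever $\gamma_t\ge(1+\epsilon)\|\bar g_t\|$, and the dimension does not then appear.
2. It gives the rate $O(T^{-1/2})$ for proportional clipping, $\gamma_t=c|\bar g_t|$ with $c>1$, by taking $\epsilon=\min\{c-1,1\}$. Here the margin $\alpha$ may be zero and, as in Example 1.1, the carry may diverge.
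3. It requires only a bounded second moment of the gradients.

### 2.3 Carry Bounds

Although Theorem 2.1 does not need it, the size of the carry has its own meaning: $\Delta_{t+1}=\sum_{i\le t}(g_i-u_i)$ is the cumulative error of the updates. One statement covers both fixed and adaptive margins. Its proof is in Section 5.1.

**Proposition 2.4 (Carry bound).** *Consider one coordinate of (1) with coordinate clipping, and let $\beta,\sigma_{\min}>0$ be constants. Suppose that $\mathbb E_t[e^{s\xi_t}]\le e^{s^2\sigma_t^2/2}$ for all $s\in\mathbb R$, where $\sigma_t\ge\sigma_{\min}$ is determined by the history, and that $\gamma_t\ge|\bar g_t|+\beta\sigma_t^2$. Then for every $t$,*

$$
\mathbb E|\Delta_t|\le\frac2\beta\log\Big(1+\frac{2}{\beta^2\sigma_{\min}^2}\Big)\le\frac{4}{\beta^3\sigma_{\min}^2}.
$$

Hoeffding's lemma states that a centred variable $\xi$ with values in an interval of length $2G$ satisfies $\mathbb E[e^{s\xi}]\le e^{s^2G^2/2}$ (Hoeffding, 1963). In the setting of Theorem 2.1 we may therefore take $\sigma_t=G$ and $\beta=\alpha/G^2$. Each coordinate then satisfies

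$$
\mathbb E|\Delta_t|\le\frac{2G^2}{\alpha}\log\Big(1+\frac{2G^2}{\alpha^2}\Big).
$$

Hence $\mathbb E\|\Delta_t\|=O(1)$, and U-Clip is unbiased on average.

## 3 Conclusion

The convergence of U-Clip follows from the usual analysis of SGD and one further square. The margin between the clip region and the mean gradient makes the drift of the squared carry pay for the regret that the carry causes. This gives a shorter proof, a smaller bound and weaker assumptions.

## 4 Suggestions for Future Work

- Find a version of Lemma 2.3 for noise with infinite variance, where the squares in the potential must be replaced.
- Determine whether the cancellation survives when $u_t$ is passed to a momentum method or to Adam.

## 5 Additional Theoretical Results

Below, $a_+=\max\{a,0\}$.

### 5.1 Proof of Proposition 2.4

By (1) and the assumption on $\gamma_t$,

$$
(\Delta_{t+1})_+=(\Delta_t+g_t-\gamma_t)_+\le\big((\Delta_t)_++\xi_t-\beta\sigma_t^2\big)_+.
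$$

Let $M_t=\mathbb E[e^{\beta(\Delta_t)_+}]$ and $\kappa=\beta^2\sigma_{\min}^2/2$. We have $e^{\beta a_+}\le1+e^{\beta a}$ and $\mathbb E_t[e^{\beta\xi_t-\beta^2\sigma_t^2}]\le e^{-\kappa}$, so

$$
M_{t+1}\le1+e^{-\kappa}M_t.
$$

Since $M_1=1$, induction gives $M_t\le(1-e^{-\kappa})^{-1}\le1+1/\kappa$. By Jensen's inequality, $\mathbb E[(\Delta_t)_+]\le\beta^{-1}\log(1+1/\kappa)$. Replacing every $g_t$ by $-g_t$ gives the same bound for $(-\Delta_t)_+$. Adding the two bounds proves the first inequality, and $\log(1+x)\le x$ gives the second. ∎

### 5.2 Tightness of Theorem 2.1

Fix $\alpha\in(0,1)$ and let $\mu=1-\alpha$, $\mathcal X=\mathbb R$, $G=2$, $\gamma_t=1$ and $T=2n$.

- For $t\le n$, let $f_t(x)=\mu x$. Independently at each step, let $g_t=2$ with probability $\mu/2$ and $g_t=0$ otherwise.
- For $t>n$, let $f_t(x)=-\mu x$ and $g_t=-\mu$.

The losses sum to zero, so we may take $x_*=x_1$. From $x_t-x_1=\eta\Delta_t-\eta\sum_{s<t}g_s$ and $\sum_t\bar g_t=0$, we obtain for $\eta=1/\sqrt T$ that

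$$
\sqrt T\,\mathbb E[R_T]=\frac{\mu^2}{2}+\frac1T\sum_{t=1}^T\bar g_t\,\mathbb E[\Delta_t].
$$

In the first half, $\Delta_{t+1}=(\Delta_t+g_t-1)_+$ is a reflected random walk started at $0$. Its law increases stochastically to the stationary geometric law, which has ratio $\mu/(2-\mu)$ and mean $\mu/(2\alpha)$. In particular, $\mathbb E[\Delta_{n+1}^2]$ is bounded in $n$.

In the second half, $\Delta_{t+1}=(\Delta_t-\mu-1)_+$. As $\Delta_{n+1}$ is an integer, $0\le\sum_{t>n}\Delta_t\le\Delta_{n+1}^2$. Therefore

$$
\lim_{n\to\infty}\sqrt T\,\mathbb E[R_T]=\frac{\mu^2}{2}+\frac{\mu^2}{4\alpha}.
$$

Running one copy of this problem in each of $d$ coordinates multiplies the expected regret by $d$. For $\alpha\le1/2$ the limit is then at least $d/(16\alpha)$, while (2) bounds it by $8d/\alpha$.
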